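# Moment Matching from a Single Experiment: Optimal Rates in the Order and Regularity of the Signal Generator

Claude

*Autonomous unpublished manuscript*

***Abstract*— Data-driven moment matching estimates the moment of a nonlinear system from one noisy response to a neutrally stable signal generator. The moment is defined on a neighborhood of the origin, whereas the data lie on a single orbit, and we show that a recent consistency claim fails for this reason. We then determine what one orbit can reveal. For exponentially stable analytic discrete-time systems of unknown order, we construct generators for which one kernel estimate, computed from one noisy trajectory including its transient, recovers the moments at *all* generators below a fixed amplitude. With $n$ samples and a generator of order $\nu$, the best possible uniform error is $\exp(-\Theta(\nu))$ for linear generators, $(\log n)^{-\Theta(\nu)}$ for analytic generators, and $\exp(-\Theta(\sqrt{(\nu/k)\log n}))$ for generators of class $C^k$. The constants do not depend on $\nu$, on $k$, or on the order of the system. Consistency already holds for a planar oscillator with a generic smooth output map.**

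***Index Terms*— Model reduction, moment matching, kernel methods, experiment design, minimax estimation**

## I. Introduction

The moment of a nonlinear system describes its steady-state response to all the inputs that a given signal generator can produce [2]. An experiment applies only one of these inputs. Since the generator is neutrally stable, its state stays on one compact invariant set, typically a torus, however long the experiment lasts. Learning a moment from one experiment is therefore a problem of extrapolation.

*Main Objective:* We ask which generators make this extrapolation possible, and how accurate it can be when the output is noisy and the order of the system is unknown.

*State of the Art:* Least squares estimation of nonlinear moments was introduced in [3]. Moreschini, Scandella, Astolfi, and Parisini [1], building on [4], replaced the finite basis by a Reproducing Kernel Hilbert Space (RKHS) and allowed noise and transients. They state that the estimate converges in $\mathcal L_2$ on the whole domain of the generator. Section III shows that this does not hold under their assumptions, so the question they raised has remained open.

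The closest positive results concern universal inputs. Sussmann [5] proved that generic smooth inputs distinguish all distinguishable states of an analytic continuous-time system. Sontag and Wang [6] proved that a generic smooth input serves all such systems at once, and that no analytic input does. These results use exact data and give no rates. Recent work gives a zero-one law for one-shot identification [7] and finite-sample bounds under random excitation [8], in both cases for a known finite dictionary. None of these works quantifies what a generator of finite order can achieve.

Several of our tools have precedents. The kernel is a variant of the Volterra reservoir kernel [9]. Separating the intermodulation products of several tones is a classical way to measure Volterra kernels [10]. That a smooth curve can be large for complex analysis goes back to Diederich and Fornæss [11], and the role of regularity is studied in [12], [13]. Stable analytic extrapolation in one variable is treated in [14].

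*Contributions:* For single-input single-output analytic systems in discrete time, we prove the following.

- *One experiment yields all moments.* A suitable fixed generator, of order as low as two, gives uniform convergence of the estimated moments at every generator below a fixed amplitude. The guarantee holds in expectation, with high probability, and almost surely.
- *Optimal rates.* We obtain upper and lower bounds for linear, analytic, and $C^k$ generators. Their exponents match up to constants that are independent of the order and smoothness of the generator.
- *Genericity.* For the oscillators we use, a generic smooth output map gives consistency.
- *Limits for a single moment.* Even the moment at the generator used in the experiment cannot be learned if that generator is linear. If only its state equation is linear, no algebraic rate is possible.

*Organization:* Section II introduces the systems and their moments. Section III states the problem, and Section IV describes the estimator. Section V contains the results and their proofs. Section VI concludes.

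## II. Preliminaries

### A. Main Notations

Let $\mathcal V$ be the space of bounded complex sequences $v=(v_0,v_1,\dots)$ with the supremum norm $\|\cdot\|$, and let $\mathcal B$ be its open unit ball. For finite vectors, $\|\cdot\|$ is the maximum norm and $|\cdot|_1$ is the sum of the absolute values of the entries. The map $\Pi_m$ keeps the first $m$ entries of a sequence and sets the others to zero. We identify its range with $\mathbb C^m$.

The past of a signal $u:\mathbb Z\to\mathbb R$ is $u^t:=(u(t),u(t-1),\dots)$. We write $\operatorname{rms}_n g(t):=(n^{-1}\sum_{t=0}^{n-1}|g(t)|^2)^{1/2}$. The circle is $\mathbb T:=\mathbb R/\mathbb Z$, and $|x|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z$. Finally,
$$\chi(x):=e^{2\pi\mathrm ix},\qquad E(\vartheta):=(\chi(-j\vartheta))_{j\ge0}\in\mathcal V.$$

### B. Analytic Stable Systems

Consider the system
$$x(t+1)=f(x(t),u(t)),\qquad y(t)=h(x(t),u(t)),\qquad x(0)=x_0,\tag{1}$$
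with scalar input and output and a state of any finite dimension. The maps $f$ and $h$ are real analytic near the origin and vanish there, and the origin is locally exponentially stable. This includes stable analytic continuous-time systems operated through a zero-order hold.

**Definition 1.** For $\lambda\in(0,1)$, the class $\mathcal F(\lambda)$ consists of the functions $F:\mathcal B\to\mathbb C$ such that $F(0)=0$, each $F\circ\Pi_m$ is holomorphic, and
$$|F(v)-F(\Pi_mv)|\le\lambda^m\qquad(m\ge0,\ v\in\mathcal B).\tag{2}$$
The class $\mathcal P(\lambda)$ consists of the initialized systems (1) for which some $F\in\mathcal F(\lambda)$, real on real sequences, satisfies
$$|y(t)-F(u^t)|\le\lambda^t\qquad(t\ge0)\tag{3}$$
for every $u:\mathbb Z\to\mathbb R$ with $\sup|u|<1$. We call $F$ the *steady-state map*.

By (2), $|F|\le1$ and $F$ is the uniform limit of the functions $F\circ\Pi_m$. Hence $F$ is holomorphic along holomorphic families of sequences in $\mathcal B$. By Cauchy's estimate, it is $2$-Lipschitz on $\{\|v\|\le1/2\}$.

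Membership in $\mathcal P(\lambda)$ amounts to a choice of units.

**Lemma 1.** *If the spectral radius of $\partial_xf(0,0)$ is less than $\lambda$, then after a rescaling of the input the system (1) belongs to $\mathcal P(\lambda)$ for all small $x_0$.*

*Proof.* Choose a norm on the complexified state space in which $|\partial_xf(0,0)|<\lambda$. Take $\delta$ small and then $\eta$ small. On the complex set $\{|x|\le\delta,\ |u|\le\eta\}$, the maps $f$ and $h$ are then holomorphic, with Lipschitz constants in $x$ at most $\lambda$ and $\lambda/(2\delta)$. Moreover $|f(0,u)|\le(1-\lambda)\delta$ and $|h|\le1$ there. The ball $|x|\le\delta$ is thus invariant, and each step contracts it by the factor $\lambda$.

Apply $u(-j)=\eta v_j$, starting from rest at time $-M$. As $M\to\infty$, the state at time $0$ converges to a limit $x^\infty(v)$. Put $F(v):=h(x^\infty(v),\eta v_0)$. For $m\ge1$, the states $x^\infty(v)$ and $x^\infty(\Pi_mv)$ differ by at most $2\delta\lambda^{m-1}$, which gives (2). The same contraction gives (3) for $|x_0|\le\delta$. □

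Throughout, we fix $\lambda\in(0,1)$ and an amplitude $r$, where
$$\mu:=\lambda^{1/4},\qquad\rho:=(1-\sqrt\lambda)^{1/2},\qquad0<r\le\rho/16.$$

### C. Signal Generators and Moments

A *generator of order $\nu$* is a system
$$\omega(t+1)=s(\omega(t)),\qquad u(t)=\ell(\omega(t)),\qquad\omega(0)=\omega_0\in\Omega,\tag{4}$$
where $\Omega\subset\mathbb R^\nu$ is a compact neighborhood of the origin. The maps $s$ and $\ell$ are $C^1$ near $\Omega$ and vanish at the origin, $s$ maps $\Omega$ bijectively onto itself, and $|\ell|\le r$ on $\Omega$. In particular, $u(t)$ is defined for all $t\in\mathbb Z$.

The generator is of *linear*, *analytic*, or $C^k$ *type* if both $s$ and $\ell$ have that property near $\Omega$. It is *admissible* if it is locally observable and neutrally stable, as in [1, Assumption 2]. Neutral stability means that the origin is stable and all nearby points are Poisson stable.

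The *moment* of a system in $\mathcal P(\lambda)$ at $(s,\ell)$ is
$$W:=F\circ X,\qquad X(\omega):=(\ell(s^{-j}(\omega)))_{j\ge0}.$$
By (3), the steady-state output is $W(\omega(t))$. This is the notion used in [1], [2]: in the setting of Lemma 1, $\pi:=x^\infty\circ X$ solves the invariance equation $\pi\circ s=f(\pi,\ell)$ of the rescaled system, and $W=h(\pi,\ell)$.

## III. Problem Statement

A known generator drives an unknown system in $\mathcal P(\lambda)$ from time $0$. We observe
$$z(t)=y(t)+\varepsilon(t),\qquad0\le t<n.$$

**Assumption 1.** The noise samples $\varepsilon(t)$ are uncorrelated, with zero mean and variance at most $\sigma^2$.

Admissibility does not ensure that these data determine the moment.

**Example 1.** Let $\Omega$ be a disc centered at the origin, with $s(\omega)=(-\omega_2,\omega_1)$, $\ell(\omega)=\omega_1$, and $0<|\omega_0|<1$ in the Euclidean norm. For $\theta\in\{0,1\}$ consider
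$$x(t+1)=u(t),\qquad y=x+\theta x\,(x^2+u^2-|\omega_0|^2).$$
Both systems are observable, accessible, and exponentially stable. We have $\pi(\omega)=\omega_2$ and
$$W_\theta(\omega)=\omega_2+\theta\,\omega_2(|\omega|^2-|\omega_0|^2).$$
Both moments belong to the RKHS of the kernel $\sum_{q=1}^3(a^\top b)^q$. If $x_0=\pi(\omega_0)$, the two outputs coincide at all times, although $W_0\ne W_1$ in $\mathcal L_2(\Omega)$. No estimator is consistent for both systems, so the claims R22 and R32 of [1] cannot hold as stated. The step that fails is inequality (26) there, which treats averaging along the orbit as an approximation of integration over $\Omega$.

We measure errors by
$$\|G\|_r:=\sup\{|G(v)|:v\text{ real},\ \|v\|\le r\}.$$
An estimate $\hat F$ yields the moment estimate $\hat F\circ X$ at every generator, whether or not it was used in the experiment. The uniform error of that estimate is at most $\|\hat F-F\|_r$. Conversely, cyclic shifts generate every periodic input of amplitude at most $r$. Thus, for estimates with fading memory, $\|\hat F-F\|_r$ is exactly the largest moment error over all generators.

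The minimax risk of the experiment (4) is
$$\mathfrak R_n:=\inf_{\hat F}\ \sup_{\mathcal P(\lambda)}\mathbb E\|\hat F-F\|_r,$$
where the infimum is over all estimators and the noise is independent Gaussian with variance $\sigma^2>0$. We define $\mathfrak R_n^{\rm own}$ in the same way, using the loss $|\hat W-W|_{\mathcal L_2(\Omega)}$ for the moment at the generator of the experiment.

## IV. A Kernel-Based Estimator of All Moments

### A. Kernel Function

For real sequences of norm at most $\rho$, define
$$\kappa(v,w):=\sum_{j\ge0}\lambda^jv_jw_j\prod_{i=0}^j\frac1{1-v_iw_i}=\sum_{\beta\ne0}\lambda^{j(\beta)}v^\beta w^\beta.$$
Here $\beta$ ranges over finitely supported multi-indices, and $j(\beta)$ is the largest $j$ with $\beta_j\ne0$. The RKHS $\mathcal H$ of $\kappa$ consists of the real series $G=\sum_{\beta\ne0}g_\beta v^\beta$ with
$$|G|_{\mathcal H}^2=\sum_\beta\lambda^{-j(\beta)}g_\beta^2<\infty.$$

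**Lemma 2.** *Every steady-state map $F$ of a system in $\mathcal P(\lambda)$ satisfies $|F|_{\mathcal H}^2\le1/(1-\lambda)$. If $|G|_{\mathcal H}\le1$, then $v\mapsto\mu G(\rho v)$ belongs to $\mathcal F(\mu)$. Moreover, $\kappa(v,v)\le1$ for $\|v\|\le r$.*

*Proof.* The monomials of $F$ with $j(\beta)=j$ sum to $F\circ\Pi_{j+1}-F\circ\Pi_j$, which is bounded by $\lambda^j$ on the unit polydisc. By Parseval's identity, their squared coefficients sum to at most $\lambda^{2j}$. This proves the first claim.

For complex $v$ with $\|v\|\le\rho$, the Cauchy–Schwarz inequality gives
$$|G(v)-G(\Pi_mv)|^2\le\sum_{j\ge m}\lambda^j\rho^2(1-\rho^2)^{-j-1}=\mu^{2m-2},$$
which proves the second. Finally, $\kappa(v,v)\le r^2/(1-r^2-\lambda)\le1$. □

### B. Estimator and Reduced-Order Model

Define
$$\hat F_n:=\arg\min_{G\in\mathcal H}\ \frac1n\sum_{t=0}^{n-1}|z(t)-G(u^t)|^2+n^{-1/8}|G|^2_{\mathcal H}.\tag{5}$$
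At the generator of the experiment, $\hat W_n:=\hat F_n\circ X$ is the estimator of [1] for the kernel $\kappa(X(\omega),X(\omega'))$. By Lemma 2, the true moment always belongs to the RKHS of that kernel.

Now let $(s,\ell)$ be any generator with observable linearization, possibly chosen after the experiment, and form $\hat W_n$ with its map $X$. Following [2], choose a vector $L$ such that $Ds(0)-L\,D\ell(0)$ is Schur stable. The model
$$\xi(t+1)=s(\xi(t))+L\,(u(t)-\ell(\xi(t))),\qquad\bar y(t)=\hat W_n(\xi(t))\tag{6}$$
is locally exponentially stable. Its moment is $\hat W_n$, because the identity map solves its invariance equation. Its moment error is therefore at most $\|\hat F_n-F\|_r$ at every point.

## V. Analysis of a Single Experiment

To each type of generator we associate the exponent
$$\Lambda_n:=\begin{cases}\nu&\text{linear type},\\ \nu\log\log n&\text{analytic type},\\ \sqrt{(\nu/k)\log n}&C^k\text{ type, }k\ge1.\end{cases}$$

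**Theorem 1 (Matching from One Experiment).** *There are constants $c,C>0$, depending only on $\lambda$ and $r$, with the following property. For each $\nu\ge2$ and each type, there exist an integer $n_0$ and an admissible generator of that type and of order at most $\nu$, with $s$ a linear isometry, such that under Assumption 1*
$$\|\hat F_n-F\|_r\le C(1+\Xi_n)\,e^{-c\Lambda_n}$$
*for all $n\ge n_0$ and all systems in $\mathcal P(\lambda)$. The random variables $\Xi_n\ge0$ do not depend on the system. They satisfy $\mathbb E\,\Xi_n^2\le\sigma^2n^{-3/4}$ and $\Xi_n\to0$ almost surely.*

The generator depends neither on $n$ nor on the system. For the analytic and $C^k$ types, all the models (6) thus achieve moment matching asymptotically, uniformly on their domains. The analytic case is compatible with the negative result of [6], since here time is discrete and the systems share a radius of analyticity.

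The next theorem shows that no other generator or estimator improves the order of the exponent.

**Theorem 2 (Optimality).** *Consider any generator of order $\nu$ and of one of the three types. Let $\Gamma\ge2$ be such that, in some Euclidean norm,*
$$|Ds(\omega)|^\nu<\Gamma\qquad(\omega\in\Omega).\tag{7}$$
*Then $\mathfrak R_n\ge e^{-C'\Lambda_n}$ for all large $n$, where $C'$ depends only on $\lambda$, $r$, and $\Gamma$.*

Every generator satisfies (7) for some $\Gamma$. One can take $\Gamma=2$ for the generators of Theorem 1. The same value works for every neutrally stable generator on a sufficiently small $\Omega$, which is the setting of [1], because the spectral radius of $Ds(0)$ is then at most one.

In terms of a target accuracy $\epsilon$, a linear generator must have order at least a constant multiple of $\log(1/\epsilon)$. At fixed order, the best analytic generators need $\log n=\epsilon^{-\Theta(1/\nu)}$, and the best $C^k$ generators need $\log n=\Theta((k/\nu)\log^2(1/\epsilon))$.

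Consistency alone requires no special design of the output map. For $p\ge1$, let
$$\alpha:=(2^{q/(p+1)})_{q=1}^p,\qquad s(\omega):=(\chi(\alpha_q)\,\omega_q)_{q=1}^p,\qquad\omega\in\mathbb C^p\cong\mathbb R^{2p}.\tag{8}$$

**Theorem 3 (Generic Output Maps).** *Let $s$ be as in (8), let $\Omega$ be the closed unit polydisc, and let $\omega_0=\mathbf 1:=(1,\dots,1)$. The space $\{\ell\in C^\infty(\Omega):\ell(0)=0,\ \sup|\ell|<r\}$ has a residual subset on which, under Assumption 1, $\|\hat F_n-F\|_r\to0$ in expectation and almost surely, uniformly over $\mathcal P(\lambda)$.*

The last result concerns the weaker loss used in [1].

**Theorem 4 (Limits for a Single Moment).** *For an admissible generator, the following hold.*

**R41.** *If the generator is linear, then $\liminf_n\mathfrak R_n^{\rm own}>0$.*

**R42.** *If $M^{-1}\sum_{j=0}^{M-1}u(t-j)^2\to b>0$ uniformly in $t$ as $M\to\infty$, then $n^\gamma\,\mathfrak R_n^{\rm own}\to\infty$ for every $\gamma>0$.*

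The hypothesis of R42 holds whenever $s$ is linear and $u\not\equiv0$, since $u$ is then almost periodic.

### A. Proofs of the Main Results

The input used for Theorem 1 contains groups of $m$ weak tones, for $m$ ranging over the large powers of two. All tones are harmonics of the same oscillator. Their intermodulation products are separated, so that to high accuracy their phases act as independent variables on a torus. Analytic continuation in these phases then reaches every small input window of length $m$.

In the proofs, "large" and $O(\cdot)$ may depend on $\lambda,r,\nu,k$ and on the generator, but never on the system. This dependence affects only the range of $n$.

#### 1) Instrumental results

For $H\in\mathcal F(\mu)$, put $[H]:=\sup_{\|v\|\le1/16}|H(v)|$. For a given input, define
$$\varpi_n:=\sup\big\{[H]:H\in\mathcal F(\mu),\ \operatorname{rms}_nH(u^t/\rho)\le n^{-1/16}\big\}\le1.\tag{9}$$
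We first reduce the statistical problem to a bound on this deterministic quantity.

**Lemma 3.** *For every generator,*
$$\|\hat F_n-F\|_r\le\mu^{-1}\Big(\frac2{1-\lambda}+\Xi_n\Big)\varpi_n,$$
*where $\Xi_n$ has the properties stated in Theorem 1.*

*Proof.* Let $\kappa_t:=\kappa(\cdot,u^t)$, so that $|\kappa_t|_{\mathcal H}\le1$. Put
$$S_n:=\sum_{t=0}^{n-1}\varepsilon(t)\kappa_t,\qquad\Xi_n:=n^{-7/8}|S_n|_{\mathcal H},\qquad Y:=\frac2{1-\lambda}+\Xi_n.$$
Write $G:=\hat F_n-F$ and $\tau(t):=y(t)-F(u^t)$. Pairing the optimality condition of (5) with $G$, and using (3) and Lemma 2, we obtain
$$(\operatorname{rms}_nG(u^t))^2+n^{-1/8}|G|^2_{\mathcal H}=\Big\langle\frac{S_n+\sum_{t=0}^{n-1}\tau(t)\kappa_t}{n}-n^{-1/8}F,\ G\Big\rangle_{\mathcal H}\le n^{-1/8}Y|G|_{\mathcal H}.$$
Thus $|G|_{\mathcal H}\le Y$ and $\operatorname{rms}_nG(u^t)\le n^{-1/16}Y$. By Lemma 2, the function $H(v):=\mu G(\rho v)/Y$ satisfies the constraints in (9). This proves the inequality.

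Assumption 1 gives $\mathbb E|S_n|^2_{\mathcal H}\le n\sigma^2$. The triangle inequality gives
$$\mathbb E\max_{q^2\le n\le(q+1)^2}|S_n-S_{q^2}|^2_{\mathcal H}\le(2q+1)^2\sigma^2.$$
This bound and the bound on $\mathbb E|S_{q^2}|_{\mathcal H}^2$ are both summable in $q$ after division by $q^{7/2}$. Hence $\Xi_n\to0$ almost surely. □

The next lemma is the continuation step. Put $c_1:=\min\{1/3,\log(1/\mu)\}$.

**Lemma 4.** *There is $m_0=m_0(\mu)$ with the following property. Let $m\ge m_0$, $e^{-m^{3/2}}\le a\le m^{-8}$, and $B\in\mathcal V$ with $\|B\|\le1/10$. For $1\le i\le m$, let $0\le b_i\le a$ and $|\vartheta_i-i/m|_{\mathbb T}\le m^{-5}$. Put*
$$v(\zeta):=B+\sum_{i=1}^m\big(a\zeta_iE(\vartheta_i)+b_i\zeta_i^{-1}E(-\vartheta_i)\big).$$
*If $H\in\mathcal F(\mu)$ and $|H(v(\zeta))|\le a^m$ whenever $|\zeta_1|=\dots=|\zeta_m|=1$, then $[H]\le3e^{-c_1m}$.*

*Proof.* **I. Thickening the torus.** Let $M:=m^3$ and $\Phi(\zeta):=H(\Pi_Mv(\zeta))$, defined wherever the argument lies in $\mathcal B$. Since $\mu^M\le a^m$, we have $|\Phi|\le2a^m$ on the torus. The function $\Phi$ is holomorphic and bounded by one for $a^{1/2}\le|\zeta_i|\le1$.

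Let $\zeta_i=e^{x_i+\mathrm iy_i}$ with $a^{1/4}\le|\zeta_i|\le1$. Apply the three-lines theorem to $\tau\mapsto\Phi((e^{2\tau x_i+\mathrm iy_i})_i)$ on $0\le\operatorname{Re}\tau\le1$. At $\tau=1/2$ it gives
$$|\Phi(\zeta)|\le(2a^m)^{1/2}\le a^{m/3}\qquad(a^{1/4}\le|\zeta_i|\le1).\tag{10}$$

**II. Reaching a prescribed window.** Let $V$ be the $m\times m$ matrix with columns $\Pi_mE(\vartheta_i)$. In the operator norm induced by $\|\cdot\|$, it is within $2\pi m^{-3}$ of the discrete Fourier matrix, whose inverse has norm one. Hence $\|V^{-1}\|\le2$.

Take $v\in\mathbb C^m$ with $\|v\|\le1/15$, and put $w:=V^{-1}(v-\Pi_mB)$, so that $\|w\|\le1/3$. Suppose for now that
$$|w_i|\ge2a^{1/4}\quad\text{for all }i.\tag{11}$$
For $z$ in the polydisc $\|z-w\|\le a^{1/4}$, define
$$Z^+:=\sum_iz_iE(\vartheta_i),\qquad Z^-:=\sum_iab_iz_i^{-1}E(-\vartheta_i).$$
Then $\|Z^-\|\le ma^{7/4}$, so $z\mapsto w-V^{-1}\Pi_mZ^-$ maps this polydisc into itself. Brouwer's theorem provides a fixed point $z$. It satisfies
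$$\Pi_m(B+Z^++Z^-)=v,\qquad a^{1/4}\le|z_i|\le1.$$
In particular, $\|\Pi_mZ^+\|\le1/6+ma^{7/4}$.

The sequence $Z^+$ is nearly $m$-periodic. Indeed, for $j<M$,
$$|Z^+_j-Z^+_{j\bmod m}|\le m\cdot2\pi Mm^{-5}=2\pi/m.$$
Therefore $\|\Pi_MZ^+\|\le1/5$.

**III. Continuation to that window.** Consider
$$\psi(\xi):=\Phi(\xi z/a)=H\big(\Pi_M(B+\xi Z^++\xi^{-1}Z^-)\big).$$
For $a\le|\xi|\le4$, the argument of $H$ has norm at most $1/10+4/5+ma^{3/4}<1$. Hence $\psi$ is holomorphic and bounded by one on this annulus. By (10), $|\psi|\le a^{m/3}$ on $|\xi|=a$. The three-circles theorem gives
$$\log|\psi(1)|\le\frac{\log4}{\log(4/a)}\cdot\frac m3\log a\le-\frac m3.$$
Since $H\in\mathcal F(\mu)$, it follows that $|H(v)|\le e^{-m/3}+\mu^m$.

**IV. Removing (11).** Let $v\in\mathbb C^m$ with $\|v\|\le1/16$. Let each coordinate $w_i$ that violates (11) vary over the disc of radius $4a^{1/4}$ centered at $w_i$. This moves $v$ by at most $4ma^{1/4}\le4/m$, so its norm stays below $1/15$. Condition (11) holds on the product of the boundary circles. The maximum principle therefore gives $|H(v)|\le e^{-m/3}+\mu^m$. Passing from $\mathbb C^m$ to $\mathcal V$ adds at most $\mu^m$. □

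**Lemma 5.** *Let $x_1,\dots,x_Q\in\mathbb T$ have mutual distances at least $\Delta$, and let $n\ge Q/\Delta$. Then, for all complex numbers $d_q$,*
$$\sum_q|d_q|\le\sqrt{2Q}\ \operatorname{rms}_n\sum_qd_q\chi(tx_q).$$

*Proof.* The normalized Gram matrix of the sequences $(\chi(tx_q))_{0\le t<n}$ has unit diagonal. Summing a geometric series bounds its other entries by $1/(2n\Delta)$. Its eigenvalues are therefore at least $1/2$, and the Cauchy–Schwarz inequality concludes the proof. □

We now choose the tones. The vector $\alpha$ in (8) satisfies
$$|g\cdot\alpha|_{\mathbb T}\ge c_0\|g\|^{-p}\qquad(g\in\mathbb Z^p\setminus\{0\})\tag{12}$$
for some $c_0=c_0(p)>0$. Indeed, $g\cdot\alpha$ minus the nearest integer is a nonzero algebraic integer of $\mathbb Q(2^{1/(p+1)})$. Its field norm is at least one in modulus, and its other $p$ conjugates are $O(\|g\|)$. Put
$$m_j:=2^j,\qquad R_j:=\lceil2^{20m_j/p}\rceil,\qquad\Delta_j:=e^{-m_j^{3/2}}.$$

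**Lemma 6.** *For $j_0$ large, there are vectors $N_{j,i}\in\mathbb Z^p\cap[R_j,2R_j)^p$, indexed by $j\ge j_0$ and $1\le i\le m_j$, such that the frequencies $\vartheta_{j,i}:=N_{j,i}\cdot\alpha$ satisfy the following for every $j\ge j_0$.*

*(a) $|\vartheta_{j,i}-i/m_j|_{\mathbb T}\le m_j^{-5}$ for all $i$.*

*(b) $|g\cdot\alpha+\sum_{J=j}^{3j}\sum_id_{J,i}\vartheta_{J,i}|_{\mathbb T}\ge\Delta_j$ for every nonzero pair of integer vectors $(g,d)$ with $\|g\|\le4m_j^3R_{j-1}$ and $|d|_1\le4m_j$.*

We call $j$ the *level* of $N_{j,i}$.

*Proof.* For $d=0$, (b) follows from (12). We choose the vectors one at a time, in lexicographic order of their indices. Suppose that $N=N_{J,i}$ is next, and write $m:=m_J$. There are $R_J^p$ candidates.

By Dirichlet's theorem and (12), some integer $1\le q\le m^5$ satisfies $c_0m^{-5p}\le|q\alpha_1|_{\mathbb T}\le m^{-5}$. Repeatedly adding $q$ to the first entry of $N$ moves $N\cdot\alpha$ around the circle in steps of at most $m^{-5}$. A full turn takes $O(m^{5p})$ steps. Since $R_J$ is exponential in $m$, a fraction at least $m^{-O(1)}$ of the candidates satisfies (a).

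It remains to enforce (b) for each $j\ge j_0$ with $j\le J\le3j$, and each pair $(g,d)$ in which the last nonzero entry of $d$ is $d_{J,i}$. Note that $m^{1/3}\le m_j\le m$.

There are at most $m^{O(1)}2^{10m_j}$ choices of $g$. The vector $d$ is supported on a fixed set of at most $2m$ indices. The number of choices of $d$ is thus at most $2^{2m}\binom{6m}{2m}\le2^{8m}$, and also at most $(4m+1)^{4m_j}$. The number $Q_j$ of pairs therefore satisfies
$$Q_j\le m^{O(1)}2^{18m}\qquad\text{and}\qquad Q_j\le e^{O(m_j\log m_j)}.$$

For a fixed pair, (12) shows that the points $d_{J,i}N\cdot\alpha\in\mathbb T$ belonging to different candidates are at least $c_0(4mR_J)^{-p}$ apart. The pair thus excludes at most $1+2\Delta_j(4mR_J)^p/c_0$ candidates. The total excluded fraction is at most
$$\sum_jQ_j\big(2^{-20m}+m^{O(1)}\Delta_j\big)\le m^{O(1)}\big(2^{-2m}+e^{-\sqrt m/2}\big).$$
For large $j_0$, this is less than the fraction satisfying (a), so a candidate remains. □

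For $k\ge1$, define the amplitudes and the tones by
$$a_j:=R_j^{-2k},\qquad T_N(\theta):=\chi(N\cdot\theta)E(N\cdot\alpha)\quad(\theta\in\mathbb T^p).$$
As $j\to\infty$,
$$\log(1/a_j)\sim(40\log2)\,(k/p)\,m_j.\tag{13}$$

**Lemma 7.** *Let $j$ be large, $m:=m_j$, and $a:=a_j$. Consider*
$$U(\theta)=B(\theta)+\sum_{J=j}^{3j}\sum_i\big(a_{J,i}T_{N_{J,i}}(\theta)+b_{J,i}T_{-N_{J,i}}(\theta)\big),$$
*where $0\le a_{J,i},b_{J,i}\le a_J$ and $a_{j,i}=a$. Suppose that $B:\mathbb T^p\to\mathcal V$ is a trigonometric polynomial of degree at most $2R_{j-1}$ in each variable, with $\|B(\theta)\|\le1/16$. If $H\in\mathcal F(\mu)$ and*
$$\operatorname{rms}_nH(U(t\alpha))\le2a^{2m}$$
*for some $n\ge e^{2m^{3/2}}$, then $[H]\le3e^{-c_1m}$.*

*Proof.* In the double sum, replace each phase $N_{J,i}\cdot\theta$ by an independent variable $\phi_{J,i}\in\mathbb T$, and call the result $V(\phi)$. There are at most $2m^3$ such variables, and $\|V(\phi)\|\le3ma$.

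The function $(x,y)\mapsto H(xB(\theta)+yV(\phi))$ is holomorphic and bounded by one for $|x|\le4$ and $|y|\le1/(6ma)$. Its coefficient of $x^qy^{q'}$ is therefore bounded by $4^{-q}(6ma)^{q'}$. This coefficient is a trigonometric polynomial in $(\theta,\phi)$ whose frequencies $(g,d)$ satisfy $\|g\|\le2qR_{j-1}$ and $|d|_1\le q'$. The last assertion is immediate for $H\circ\Pi_M$, and it passes to the uniform limit as $M\to\infty$.

Let $P(\theta,\phi)$ be the sum of the coefficients with $q\le m^3$ and $q'\le2m$. By (13),
$$|H(B(\theta)+V(\phi))-P(\theta,\phi)|\le4^{-m^3}+(6ma)^{2m}\le e^{O(m\log m)}a^{2m}.\tag{14}$$
The number of frequencies of $P$ is at most
$$Q:=(4m^3R_{j-1}+1)^p(4m^3+1)^{2m}=e^{O(m\log m)}.$$

Along the orbit we have $\theta=t\alpha$ and $\phi_{J,i}=t\vartheta_{J,i}$. By Lemma 6(b), distinct frequencies of $P$ give temporal frequencies at least $\Delta_j$ apart. Since $n\ge Q/\Delta_j$, Lemma 5 and (14) bound the sum of the moduli of the coefficients of $P$ by $e^{O(m\log m)}a^{2m}$. Using (14) and (13) again, we find that for *all* $(\theta,\phi)$,
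$$|H(B(\theta)+V(\phi))|\le e^{O(m\log m)}a^{2m}\le a^m.$$

Now fix $\theta$ and the phases of the levels above $j$. The terms so fixed have total norm at most $1/16+3ma\le1/10$. Lemma 4, applied to the phases of level $j$, proves the claim. □

We also use a qualitative sampling fact.

**Lemma 8.** *Let $U:\mathbb T^p\to\mathcal V$ be Lipschitz with $\|U\|\le1/16$, and let $(t\vartheta)_{t\ge0}$ be equidistributed in $\mathbb T^p$. If $H_n\in\mathcal F(\mu)$ and $\operatorname{rms}_nH_n(U(t\vartheta))\to0$, then $H_n\circ U\to0$ uniformly.*

*Proof.* The functions $H_n\circ U$ are uniformly bounded and uniformly Lipschitz. By equidistribution, every uniform limit of a subsequence has zero $\mathcal L_2$ norm. The Arzelà–Ascoli theorem gives the claim. □

The lower bounds use the two-point method [15, Ch. 2] in the following form.

**Lemma 9.** *Let $n\ge\sigma^{-2}$. Let $P$ be a real polynomial in $v_0,\dots,v_{m-1}$ such that $P(0)=0$, $|P|\le1$ on $\mathcal B$, and $|P(u^t)|\le1/n$ for all $t$. Then*
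$$\mathfrak R_n\ge\tfrac14\lambda^m\|P\|_r,\qquad\mathfrak R_n^{\rm own}\ge\tfrac14\lambda^m|P\circ X|_{\mathcal L_2(\Omega)}.$$
*If also $\sup_{\mathcal B}|P|=1$ and $\deg P\le d$, then $\|P\|_r\ge(r/5)^{2d}$.*

*Proof.* Realize $F_\pm:=\pm\frac12\lambda^mP$ by a shift register with a polynomial output, initialized at $(u(-1),\dots,u(-m+1))$. The oscillation of $F_\pm$ on $\mathcal B$ is at most $\lambda^m$, and the register forgets its initial state after $m-1$ steps. Hence both systems belong to $\mathcal P(\lambda)$.

In the experiment their outputs are $F_\pm(u^t)$, so the two output records differ by at most $n^{-1/2}$ in Euclidean norm. The total variation distance between the two Gaussian laws is then at most $1/(2\sigma\sqrt n)\le1/2$. Integrate the triangle inequality against the minimum of the two densities. This shows that the two risks of any estimator sum to at least half the distance between the two targets, which gives both lower bounds.

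For the last claim, write a point of $\mathcal B$ as $x+\mathrm iy$ with $x,y$ real. The polynomial $(\xi,\xi')\mapsto P(\xi x+\xi'y)$ is bounded by $\|P\|_r$ on $[-r/2,r/2]^2$. By Bernstein's growth inequality, a polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is bounded by $(2|\xi|+1)^d$ at $\xi\in\mathbb C$. Applying this in each variable gives $|P(x+\mathrm iy)|\le(5/r)^{2d}\|P\|_r$. □

#### 2) Proof of Theorem 1

By Lemma 3, it suffices to prove that $\varpi_n\le Ce^{-c\Lambda_n}$ for large $n$. Put $p:=\lfloor\nu/2\rfloor\ge\nu/3$. Throughout, $H$ denotes a function satisfying the constraints in (9).

**I. Linear type.** Let $m:=p$ and $a:=m^{-8}$. We may assume that $m$ exceeds a constant depending only on $\lambda$ and $r$. Otherwise we use $\varpi_n\le1$ with any observable planar rotation, and enlarge $C$.

Choose $\vartheta_i$ within $m^{-5}$ of $i/m$, with $1,\vartheta_1,\dots,\vartheta_m$ rationally independent. On the closed unit polydisc of $\mathbb C^m$, set
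$$s(\omega)=(\chi(\vartheta_i)\omega_i)_i,\qquad\ell(\omega)=2\rho a\sum_i\operatorname{Re}\omega_i,\qquad\omega_0=\mathbf 1.$$
This generator is neutrally stable. It is observable because its eigenvalues $\chi(\pm\vartheta_i)$ are distinct and every mode appears in $\ell$.

By Lemma 8, for large $n$ every $H$ satisfies the hypothesis of Lemma 4 with $B=0$ and $b_i=a$. Hence $\varpi_n\le3e^{-c_1\nu/3}$.

**II. $C^k$ type.** Take $s$ as in (8), let $\Omega$ be the closed unit polydisc, and define
$$\ell(\omega):=\frac r{2p}\sum_{q=1}^p\operatorname{Re}\omega_q+2\rho\sum_{j\ge j_0}a_j\sum_{i=1}^{m_j}\operatorname{Re}\,\omega^{N_{j,i}}.\tag{15}$$
Choose $j_0$ so large that $2\rho\sum_{j\ge j_0}m_ja_j\le r/2$. Then $|\ell|\le r$.

Since $\sum_jm_ja_j(2R_j)^k<\infty$, the series converges in $C^k(\Omega)$. As $\Omega$ is convex, Whitney's extension theorem extends $\ell$ to a $C^k$ function near $\Omega$. The linearization is observable as in Part I, so the generator is admissible.

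For $\omega_0=b\mathbf 1$ with $0<b\le1$, we have $u^t/\rho=U_b(t\alpha)$, where
$$U_b:=\sum_NA_N\,b^{|N|_1}(T_N+T_{-N}),\qquad2\sum_NA_N\le r/\rho\le1/16.$$
Here $N$ ranges over the unit vectors, with $A_N=r/(4p\rho)$, and over the vectors $N_{j,i}$, with $A_N=a_j$. We assign level zero to the unit vectors.

Take $b=1$. Let $j$ be the largest level with $a_j^{2m_j}\ge n^{-1/16}$, and write $m=m_j$ and $a=a_j$. For large $n$, (13) and the maximality of $j$ give
$$m\ge\tfrac1{61}\sqrt{(p/k)\log n},\qquad n\ge a^{-32m}\ge e^{2m^{3/2}}.$$
Since $m_{3j+1}=2m^3$, the terms of $U_1$ of level above $3j$ have total norm at most $a^{2m}/2$. Deleting them changes the values of $H$ by at most $a^{2m}$. Lemma 7 applies to the remaining sum, with $B$ formed by the levels below $j$. Therefore
$$\varpi_n\le3e^{-c_1m}\le3e^{-c_1\Lambda_n/130}.$$

**III. Analytic type.** Use (8) and (15) with $k=1$, but take $b=1/2$ and let $\Omega$ be the closed polydisc of radius $1/2$. The function $\ell$ is analytic in the open unit polydisc, so the generator is of analytic type. We transfer the information in the data from this inner orbit to the boundary of the unit polydisc.

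Let $j$ be the largest level with $R_j^{3/2}\le\frac1{16}\log n$, and put
$$m:=m_j,\qquad a:=a_j,\qquad D:=\lfloor R_j^{3/2}\rfloor,\qquad\delta:=1/(2pR_j).$$
For large $n$, we have $n\ge e^{16D}$ and $m\ge\frac p{43}\log\log n$. For complex $\xi\ne0$, define
$$U(\theta,\xi):=\sum_{\operatorname{level}(N)\le j}A_N2^{-|N|_1}\big(\xi^{|N|_1}T_N(\theta)+\xi^{-|N|_1}T_{-N}(\theta)\big).$$
Since $R_{j+1}\sim R_j^2$,
$$\|U_{1/2}(\theta)-U(\theta,1)\|\le2^{-R_{j+1}}\le e^{-D}/2.$$
Consequently, $\operatorname{rms}_nH(U(t\alpha,1))\le2e^{-D}$.

Take the Taylor polynomial of degree $D$ of $x\mapsto H(xU(\theta,1))$, and evaluate it at $x=1$. As in Lemma 7, the result approximates $H(U(\theta,1))$ within $4^{-D}$, and it is a trigonometric polynomial of degree at most $2DR_j$ in each variable. It has $D^{O(1)}$ frequencies, and by (12) their temporal frequencies are at least $D^{-O(1)}$ apart. Lemma 5 therefore gives
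$$\sup_\theta|H(U(\theta,1))|\le D^{O(1)}e^{-D}\le e^{-D/2}.$$

All the vectors $N$ have nonnegative entries, so $U(\theta,\chi(x))=U(\theta+x\mathbf 1,1)$. The same bound thus holds on the whole circle $|\xi|=1$. For $1\le|\xi|\le2e^\delta$ we have $\|U(\theta,\xi)\|\le e/16<1$, because $|N|_1\le1/\delta$. The three-circles theorem yields
$$\sup_\theta|H(U(\theta,2))|\le\exp\Big(-\frac D2\cdot\frac\delta{\log2+\delta}\Big)\le a^{2m}.$$
The last inequality holds because $D\delta$ is exponential in $m$, while $\log(a^{-2m})=O(m^2)$.

Finally,
$$U(\cdot,2)=\sum_{\operatorname{level}(N)\le j}A_N\big(T_N+4^{-|N|_1}T_{-N}\big)$$
has the form required in Lemma 7. Hence $\varpi_n\le3e^{-c_1m}\le3e^{-c_1\Lambda_n/130}$. □

#### 3) Proof of Theorem 2

Put $\gamma:=\Gamma^{1/\nu}>1$ and $K:=\lceil5\Gamma^2\rceil$. Every window $\Pi_mu^t$ lies in the image of $\Omega$ under
$$X_m(\omega):=\big(\ell(s^{m-1}(\omega)),\dots,\ell(s(\omega)),\ell(\omega)\big).$$
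Let $\mathcal Q_m$ be the space of real polynomials in $m$ variables that have degree at most $Km$ and vanish at the origin. Its dimension is $\binom{Km+m}m-1\ge K^m$.

For each type and all large $n$, we shall find $m\le3\Lambda_n$ and $P\in\mathcal Q_m$ with
$$\sup_{\mathcal B}|P|=1,\qquad\sup_\Omega|P\circ X_m|\le1/n.\tag{16}$$
Lemma 9 then gives $\mathfrak R_n\ge\frac14\lambda^m(r/5)^{2Km}$, which proves the theorem.

**I. Linear type.** Take $m=\nu+1$. Some nonzero linear form vanishes on the range of the linear map $X_m$. After normalization it satisfies (16).

**II. Analytic type.** For some $\delta_0>0$, the maps $s$ and $\ell$ extend holomorphically to the complex $\delta_0$-neighborhood of $\Omega$, with $|Ds|\le\gamma$ and $|\ell|<1$. Since $\Omega$ is invariant, $X_m$ maps every complex ball of radius $\delta_0\gamma^{-m}$ centered in $\Omega$ holomorphically into $\mathcal B$.

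Put $q:=\lceil\log n\rceil$ and $m:=\lceil\nu\log q\rceil$. Cover $\Omega$ by $O(\Gamma^m)$ balls of radius $\delta_0\gamma^{-m}/e$ centered in $\Omega$. Require that all derivatives of $P\circ X_m$ of order less than $q$ vanish at the centers. The number of these linear conditions is
$$O(\Gamma^mq^\nu)=O((e\Gamma)^m)<K^m.$$
A nonzero $P\in\mathcal Q_m$ therefore satisfies them, and we normalize it. The Schwarz lemma gives $|P\circ X_m|\le e^{-q}\le1/n$ on $\Omega$.

**III. $C^k$ type.** Choose a closed $\delta_0$-neighborhood of $\Omega$ on which $s$ and $\ell$ are $C^k$ and $|Ds|\le\gamma$. Put $m:=\lceil2\Lambda_n\rceil$. Cover $\Omega$ by $O(\Gamma^{2m})$ balls of radius $\gamma^{-2m}$ centered in $\Omega$. For large $m$, the first $m$ iterates of each ball stay in the chosen neighborhood.

On these balls, the derivatives of $s^j$ of order $q\le k$ are $O(\gamma^{qj})$, uniformly for $j\le m$. This is immediate for $q=1$. For $q\ge2$, the chain rule and induction on $q$ show that the suprema $M_q(j)$ of their norms satisfy
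$$M_q(j+1)\le\gamma M_q(j)+O(\gamma^{qj}).$$
The claim follows because $\gamma^q>\gamma$.

On each ball, the Taylor polynomial $J$ of $X_m$ of degree $k-1$ thus satisfies
$$\|X_m-J\|\le\eta,\qquad\eta=O(\gamma^{km}\gamma^{-2km})=O(\gamma^{-km}).$$
For every ball and every multi-index $\beta$ with $|\beta|_1<m$, require that the polynomial $(\partial^\beta P)\circ J$ vanish identically. There are at most $4^m$ such multi-indices, and each identity involves at most $(kKm)^\nu$ coefficients. The number of linear conditions is
$$O\big((4\Gamma^2)^mm^\nu\big)<K^m.$$
Choose a nonzero solution in $\mathcal Q_m$ and normalize it.

Let $\omega\in\Omega$, and let $J$ belong to a ball containing $\omega$. Then $P$ vanishes to order $m$ at $J(\omega)$, and $\|J(\omega)\|\le r+\eta\le1/2$. The Schwarz lemma on the polydisc of radius $1/2$ around $J(\omega)$ gives, for large $n$,
$$|P(X_m(\omega))|\le(2\eta)^m\le\gamma^{-km^2/2}\le2^{-km^2/(2\nu)}\le1/n.$$
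This proves (16). □

#### 4) Proof of Theorem 3

For an output map $\ell$, write $u^t/\rho=U^\ell(t\alpha)$, where $U^\ell(\theta):=X((\chi(\theta_q))_q)/\rho$. For an integer $M\ge1$, let $\mathcal O_M$ be the set of output maps for which there is $\delta>0$ such that, for all $H\in\mathcal F(\mu)$,
$$\sup_\theta|H(U^\ell(\theta))|\le\delta\quad\Longrightarrow\quad[H]\le1/M.$$
This set is open, because the functions $H$ are uniformly Lipschitz.

To prove density, recall that polynomials are dense in $C^\infty(\Omega)$. Fix a polynomial output map $\ell_0$ and an integer $k\ge1$. The maps
$$\ell_j:=\ell_0+2\rho a_j\sum_i\operatorname{Re}\,\omega^{N_{j,i}}$$
converge to $\ell_0$ in $C^k(\Omega)$. For large $j$, Lemma 7 with $B=U^{\ell_0}$ shows that $\ell_j\in\mathcal O_M$. Since $k$ is arbitrary, $\mathcal O_M$ is dense.

On the residual set $\bigcap_M\mathcal O_M$, Lemma 8 gives $\varpi_n\to0$. Lemma 3 completes the proof. □

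#### 5) Proof of Theorem 4

A neutrally stable linear map preserves some Euclidean norm $|\cdot|$. For an observable linear generator, $\omega$ is a linear function of $\Pi_\nu X(\omega)$. Hence there is a quadratic polynomial $Q$ with $Q(X(\omega))=|\omega|^2-|\omega_0|^2$. A small multiple $P$ of $v_0Q(v)$ vanishes at every $u^t$, while $P\circ X\not\equiv0$. Lemma 9 proves R41.

For R42, fix $\eta\in(0,1)$. Choose $M$ such that
$$Q(v):=1-\frac1{Mb}\sum_{j=0}^{M-1}v_j^2$$
satisfies $|Q(u^t)|\le\eta$ for all $t$. On $\mathcal B$ we have $|Q|\le A:=1+1/b$, a bound independent of $\eta$. Lemma 9 applies to
$$P:=v_0(Q/A)^d,\qquad d:=\lceil\log n/\log(1/\eta)\rceil.$$
We have $Q\circ X\ge1/2$ on a neighborhood of the origin. By admissibility, $\ell$ does not vanish identically there. Thus, for some $c_\eta>0$ and all large $n$,
$$\mathfrak R_n^{\rm own}\ge c_\eta\,n^{-\log(2A)/\log(1/\eta)}.$$
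The exponent tends to zero with $\eta$, which proves R42. □

## VI. Conclusions and Future Perspectives

One noisy trajectory can determine every small-amplitude moment of a stable analytic system of unknown order. The order and the regularity of the generator decide the attainable accuracy. Linear generators leave an error floor, analytic generators allow a logarithmic rate, and $C^k$ generators allow the rate $\exp(-\Theta(\sqrt{(\nu/k)\log n}))$. A single kernel estimator attains all three.

The results are asymptotic. The thresholds $n_0$ produced by the proofs are very large, and the constants in the upper and lower exponents differ. For the single moment at a nonlinear generator, Theorems 1 and 4 bound the optimal rate but do not determine it. Generators evolving in continuous time and systems with several inputs are not covered.
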